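# A short proof of the asymptotic normality of integral transform estimates, under corrected conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zeng and Zhu (2010) state that their kernel estimates of the candidate matrices for the central and central mean subspaces are root-$n$ asymptotically normal. We show by example that the statement is false as printed, because its tail condition has the wrong exponent. We then give a short proof for the same estimates, bandwidth conditions and limiting covariance, with the exponent corrected and three requirements made explicit: second moments of the $L^2$ norms of the weights, stability under small changes of the trimming threshold, and a smoothing bias of smaller order than that threshold. The proof treats the estimate as the Gram matrix of a single average and needs only one V-statistic, of order two.

*Keywords:* Average derivative estimate; Integral transform; Sufficient dimension reduction; Trimming

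## 1. Introduction

Let $Y$ be a real response and $X\in\mathbb R^p$ a predictor with density $f$. Sufficient dimension reduction looks for the smallest subspace such that the projection of $X$ onto it determines the conditional distribution of $Y$ [1,2], or its conditional mean [3]. These are the central subspace and the central mean subspace.

The average derivative estimate of Härdle and Stoker [4] recovers one direction. The Fourier method [5] and the integral transform method of Zeng and Zhu [6] recover the whole subspace by assembling a family of weighted average derivatives into a candidate matrix. The main theorem of [6] is Theorem 2 there, with Theorem 3 as its counterpart for the mean. It asserts that a kernel plug-in estimate of this matrix is root-$n$ asymptotically normal. Related limit theorems concern density-weighted average derivatives [7], average derivatives with a fixed weight [8], and time series [9].

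The only proof we know is the one in [6], which extends [4]. It expands the linearized matrix into nine V-statistics of orders up to four and works out two of them. It also has to handle boundary integrals over a level set of $f$.

Our proof rests on three simplifications.

1. The estimate is the Gram matrix of one $L^2$-valued average, so only that average needs to be expanded.
2. A conditional variance bound removes the responses at the outset.
3. We compare the estimate directly with a centered linear term that carries a smooth cutoff. Linearization, bias and trimming then follow from one pointwise identity, and no boundary integral appears. The cutoff is used only in the proof, and the estimate keeps its hard trimming.

Each device has precedents. The Gram form of the population matrix is its definition in [6], and its use for V-statistics is familiar from kernel methods [10]. Conditioning on the predictors is standard in semiparametric regression [11], and smooth trimming appears in [12]. The linearization of the score and the form of the influence function come from [4]. The projection is Hoeffding's [13], applied to a kernel depending on $n$ as in [7].

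The theorem cannot be proved under exactly the printed hypotheses of [6], since it is false under them. We correct the exponent in the tail condition, and we add the moment, threshold and bias requirements described in Section 3.

Section 2 introduces the notation and Section 3 states the results. Section 4 gives the counterexample and Section 5 concludes. Conditions and proofs are in the Appendix, which uses no result of [6].

## 2. Integral transform and candidate matrices

Fix real weight functions $W(x,u)$, $u\in\mathbb R^p$, and $H(y,v)$, $v\in\mathbb R$. A prime denotes the gradient in $x$, and $\tau$ denotes transposition. Put
$$
g=f'/f,\qquad \psi=W'+Wg,\qquad m(x,v)=E[H(Y,v)\mid X=x].
$$
The candidate matrix for the central subspace is
$$
\mathcal M_{\rm ITC}=\iint \xi\xi^\tau\,du\,dv,\qquad \xi(u,v)=-E[H(Y,v)\psi(X,u)].
$$
The candidate matrix $\mathcal M_{\rm ITM}$ for the central mean subspace is obtained by taking $H(y,v)=y$ and replacing $dv$ by a unit point mass. We call this the *mean case*.

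Arguments are omitted when no confusion can arise. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the $L^2$ norm in whichever of $u,v$ are present. For instance, $\|HW\|=\|H\|\|W\|$ is a function of $z=(y,x)$.

## 3. Estimates of candidate matrices

Let $Z_i=(Y_i,X_i)$, $1\le i\le n$, be independent copies of $Z=(Y,X)$, and let $P_n$ denote the average over the sample. For a kernel $K$, a bandwidth $h$ and a threshold $b$, set $K_h=h^{-p}K(\cdot/h)$ and
$$
\hat f(x)=\frac1n\sum_{j=1}^nK_h(x-X_j),\qquad \hat g=\hat f'/\hat f,\qquad \hat\psi=W'+W\hat g,\qquad \hat I=1\{\hat f>b\}.
$$
The estimate is defined in [6] as a double sum over the sample. That sum factors:
$$
\hat{\mathcal M}_{\rm ITCk}=\iint\hat\xi\hat\xi^\tau\,du\,dv,\qquad \hat\xi=-P_n[H\hat\psi\hat I].\tag{1}
$$
In the mean case the same formula gives $\hat{\mathcal M}_{\rm ITMk}$.

**Theorem 1.** *Assume conditions* (A2)–(A4), (A8c), (A9c) *and* (B1)–(B3) *of Appendix A.1. As $n\to\infty$, let*

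(a) *$h\to0$, $b\to0$ and $h/b\to0$;*

(b) *$b^4n^{1-\varepsilon}h^{2p+2}\to\infty$ for some $\varepsilon>0$;*

(c) *$nh^{2s-2}\to0$.*

*Then*
$$
\sqrt n\,\{\operatorname{vec}(\hat{\mathcal M}_{\rm ITCk})-\operatorname{vec}(\mathcal M_{\rm ITC})\}\xrightarrow{\mathcal L}N(0,\Sigma).
$$
*Here $\Sigma$ is the covariance matrix of $\operatorname{vec}\{\mathcal R(Z)+\mathcal R(Z)^\tau\}$, with*
$$
\mathcal R(z)=\iint\xi\,\{(m-H)\psi+m'W\}^\tau\,du\,dv .
$$

**Theorem 2.** *If the hypotheses of Theorem 1 hold in the mean case, then its conclusion holds for $\hat{\mathcal M}_{\rm ITMk}$ and $\mathcal M_{\rm ITM}$, with $\mathcal R(z)=\int\xi\{(m-y)\psi+m'W\}^\tau du$.*

The conditions labeled A are parts of the conditions with the same labels in [6]. Those labeled B contain our amendments.

- (B1) states the moment conditions in terms of $L^2$ norms.
- (B2) replaces $o(n^{-1/2})$ by $o(n^{-1})$ in the tail condition (A7c). It also asks that the conditions involving $b$ persist for asymptotically equivalent thresholds, which is automatic when $h$ and $b$ are powers of $n$.
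- (B3) asks that the bias of $\hat f$ be uniformly $o(b)$. This is automatic when $f$ is Lipschitz, and in particular when its support is bounded.

Remark 1 in the Appendix shows where the argument of [6] relies on requirements of these kinds.

## 4. An example

Define
$$
T(t)=E\big[\|H\|^21\{f\le t\}\big]\;E\big[(\|W'\|^2+\|Wg\|^2)1\{f\le t\}\big].\tag{2}
$$
The printed condition (A7c) is $T(b)=o(n^{-1/2})$, with strict inequalities in the indicators. Trimming moves $\xi$ by $O(T(b)^{1/2})$, and the change enters $\iint\xi\xi^\tau$ linearly. Thus (A7c) bounds the trimming bias only by $o(n^{-1/4})$. The following example shows that this bias can destroy the conclusion.

**Example 1.** Let $X\sim N(0,I_2)$ and $Y=X^{(1)}+\epsilon$, where $\epsilon$ is an independent standard normal variable and the superscript denotes the first coordinate. Take
$$
H(y,v)=y\,1_{[0,1]}(v),\qquad W(x,u)=f(x)^5\,1_{[0,1]^2}(u).
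$$
Let $s=8$ and $\gamma=1$, and let $K$ be a smooth symmetric kernel satisfying (A4). Take $h=n^{-1/10}$ and consider the two thresholds $b=n^{-1/18}$ and $b_0=n^{-1/11}$. Both satisfy (a)–(c) with $\varepsilon=1/100$.

*The conditions.* On the unit cube in $(u,v)$ we have $m=x^{(1)}$, $g=-x$ and $W'=-5xf^5$. All functions are smooth in $x$, and all the Lipschitz and Hölder moduli in [6] can be taken constant in $x$. Since $W/f$ and $Wg/f$ are bounded, every moment condition of [6] holds, as does (B1). The integrals in (A9c) are bounded, those containing $h^\gamma c$ being $O(h\log^2n)$.

The variable $2\pi f(X)$ is uniform on $(0,1)$, so $T(t)=O(t^{12}\log^2t)$ as $t\to0$. Hence $T(b)=o(n^{-1/2})$ and $T(2b_0)=o(n^{-1})$. Therefore $b$ satisfies all the hypotheses of Theorem 2 of [6], and $b_0$ satisfies those of our Theorem 1.

*Failure of the conclusion.* On the cube, the first coordinate of $\xi$ is the constant $\theta=6E[(X^{(1)})^2f^5]>0$. Let $\hat\theta$ and $\hat\theta_0$ be its estimates with thresholds $b$ and $b_0$. Theorem 3 in the Appendix gives $\hat\theta_0=\theta+O_p(n^{-1/2})$. Moreover,
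$$
\hat\theta_0-\hat\theta=P_n[Yq],\qquad q=f^5\,(5x^{(1)}-\hat g^{(1)})\,1\{b_0<\hat f\le b\}.
$$
By Lemma 1 and (A.1) below, the following holds at all sample points with probability tending to one. We have $|\hat f-f|=o(b_0)$, and wherever $q\ne0$ we have $f<2b$, $|x|=O(\sqrt{\log n})$ and $\hat g=-x+O(n^{-1/5})$.

In particular $q$ is uniformly $o(1)$, so $\hat\theta\to\theta$ in probability. Conditioning on the predictors gives $P_n[\epsilon q]=O_p(n^{-1/2})$. Finally,
$$
P_n[x^{(1)}q]\ge 6(b/4)^5\,P_n1\{b/4<f<b/2,\ |x^{(1)}|\ge1\}-o(b^5)\,P_n1\{f<2b\}.
$$
Both events on the right have probability of exact order $b$, and $nb\to\infty$. With probability tending to one, the right side is therefore at least a positive multiple of $b^6=n^{-1/3}$.

It follows that the $(1,1)$ entry of $\sqrt n(\hat{\mathcal M}_{\rm ITCk}-\mathcal M_{\rm ITC})$, namely $\sqrt n(\hat\theta^2-\theta^2)$, tends to $-\infty$ in probability. The same example contradicts Theorem 3 of [6].

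## 5. Conclusion

Under the amended conditions, the limit theorems for both candidate matrices reduce to a conditional variance bound, a pointwise identity and one projection. Example 1 shows that the printed tail condition must be changed. We have not shown that threshold stability or (B3) is indispensable. We make no claim about the auxiliary Theorem 6 of [6], which our proof bypasses, or about the results there for elliptically contoured predictors.

One limitation is shared by the printed and the amended conditions. If $\|H\|$ and $\|W\|$ are positive constants, as for Gaussian weights, then $T(b)\ge c_1(\int_{f<b}|f'|\,dx)^2\ge c_2b^2$. The last inequality holds because $f$ descends from $b$ to $0$ along every line through a fixed ball on which it exceeds $b$. By (b), even the printed (A7c) then fails. Such weights need a separate treatment of the trimming bias.

## Appendix

The letter $C$ denotes constants independent of $n,x,u,v$, and $n$ is taken large. Terms multiplied by a vanishing cutoff or indicator are zero.

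### A.1. Regularity conditions

We use the customary conventions that $K$ is Lipschitz with $\int K=1$, that $W$ is continuously differentiable in $x$, and that $m$ is differentiable in $x$.

A function $F$ is locally $\gamma$-Hölder with modulus $\omega_F$ if $|F(x+t)-F(x)|\le\omega_F(x)|t|^\gamma$ for all $t$ in a fixed ball about $0$. It is locally Lipschitz if this holds with $\gamma=1$. If $F$ depends on $(u,v)$, so may $\omega_F$.

From the conditions of [6] we use only the following.

**(A2)** $f$ tends to zero at the boundary of its support and at infinity.

**(A3)** $f$ is $s$ times differentiable, $s\ge p+2$, and its derivatives $f^{(s)}$ of order $s$ are locally $\gamma$-Hölder with modulus $c$.

**(A4)** $K$ is supported in the unit ball, and its moments of orders $1,\dots,s-1$ are zero.

**(A8c)** The functions $f'$, $mW'$, $m'W$ and $mWg$ are locally Lipschitz in $x$. The sum $\omega$ of the moduli of the last three satisfies $E\|\omega\|^2<\infty$.

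**(A9c)** With $\beta=\sum|f^{(s)}|+h^\gamma c$, the sum being over all derivatives of order $s$,
$$
\int_{f>b}(\|m\|^2+\|W\|^2+\|Wg\|^2)\,\beta\,dx=O(1).
$$

The amended conditions are as follows, with $\kappa=1+|g|+\omega_{f'}/f$ and $\bar f=E\hat f=K_h*f$.

**(B1)** $E[\|H\|^2(\|W'\|^2+\kappa^2\|W\|^2)]<\infty$.

**(B2)** For every sequence $\tilde b$ with $\tilde b/b\to1$, we have $T(\tilde b)=o(n^{-1})$, and (A9c) holds with $\tilde b$ in place of $b$. Here $T$ is defined in (2).

**(B3)** $\sup_x|\bar f-f|=o(b)$.

**Remark 1.** These conditions relate to [6] as follows.

(i) The fourth moment conditions in (A6c) and (A8c) of [6] have the form $\int E|F|^4<\infty$. They place the weights in $L^4$, whereas (1) requires them to lie in $L^2$. Moreover, the first application of Lemma 5 in [6] needs $E\|H\psi\|^4<\infty$. If those conditions are read as $E\|F\|^4<\infty$, they imply (B1) by the Cauchy–Schwarz inequality. They also imply it as printed when $u$ and $v$ range over sets of finite measure.

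(ii) Appendix A.4 of [6] deduces its condition (A7g) from (A7c) by the Cauchy–Schwarz inequality. That deduction needs the rate $o(n^{-1})$. Section A.3.2.4 of [6] also replaces $b$ by an asymptotically equivalent threshold. When $h$ and $b$ are powers of $n$ this replacement costs nothing, since $b_{2n}\le\tilde b_n\le b_{\lfloor n/2\rfloor}$ for large $n$.

(iii) Sections A.3.2.1 and A.3.2.4 of [6] take the uniform error of $\hat f$, including its bias, to be $o_p(b)$ at the retained points. If $f$ is Lipschitz, then $|\bar f-f|\le Ch$ and (B3) follows from (a).

### A.2. A generic theorem

The following expansion covers both cases, since its proof does not depend on the measure $dv$. Put
$$
\mu=mW,\qquad \rho=\mu'+\mu g=m'W+m\psi .
$$

**Theorem 3.** *Under the hypotheses of Theorem 1, $r=\rho-H\psi$ satisfies $E\|r\|^2<\infty$, and*
$$
\|\hat\xi-\xi-(P_nr-Er)\|=o_p(n^{-1/2}).
$$

#### A.2.1. Two lemmas

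By (A2) and (A3), $f$ is bounded and $\{f\ge t\}$ is compact for every $t>0$. By (B1) and Jensen's inequality, $E\|H\psi\|^2$ and $E[\kappa^2\|\mu\|^2]$ are finite. Since $\bar f'=K_h*f'$, Taylor's formula, (A4) and (A8c) give
$$
|\bar f-f|+h|\bar f'-f'|\le Ch^s\beta,\qquad |\bar f'-f'|\le Ch\,\omega_{f'} .\tag{A.1}
$$

Set
$$
e=\hat f-\bar f,\qquad a=(n^{1-\varepsilon/2}h^p)^{-1/2},\qquad \eta=\frac{\sup|\bar f-f|}{b}+\frac{a}{hb^2}.
$$
Condition (b) says exactly that $a^2/(hb^2)=o(n^{-1/2})$. Together with (B3), it also gives $\eta\to0$.

**Lemma 1.** *The event $G$ that $|e(X_i)|\le a$ and $|e'(X_i)|\le a/h$ for all $i\le n$ has probability tending to one.*

**Proof.** Let $L$ be $K$ or one of its partial derivatives, and let $L_h=h^{-p}L(\cdot/h)$. Then $e(X_i)$ and the coordinates of $he'(X_i)$ have the form
$$
n^{-1}\sum_j\{L_h(X_i-X_j)-L_h*f(X_i)\}.
$$
The term $j=i$ contributes $O(1/(nh^p))=o(a)$. Given $X_i$, the other summands are independent and centered, and their absolute values and variances are at most $Ch^{-p}$. Bernstein's inequality and a union bound give
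$$
P(G^c)\le Cn\exp(-nh^pa^2/C)=Cn\exp(-n^{\varepsilon/2}/C)\to0.\qquad\square
$$

On $G$ we have $|\hat f-f|\le\eta b$ at every sample point. Consequently, at those points,
$$
1\{f>(1+\eta)b\}\le\hat I\le1\{f>(1-\eta)b\},\qquad \hat f\ge\max(b,f/2)\ \text{ if }\hat I=1.\tag{A.2}
$$

Fix a smooth $\chi:\mathbb R\to[0,1]$ that is $0$ on $(-\infty,1/2]$ and $1$ on $[1,\infty)$, and put $J=\chi(f/b)$. The cutoff $J$ has compact support in $\{f>0\}$. Near any fixed point of that set it equals $1$ for large $n$. Since $J'=(f/b)\chi'(f/b)\,g$,
$$
|J'|\le C|g|.\tag{A.3}
$$

**Lemma 2.** $E\|\mu'\|^2<\infty$, *and hence* $E\|r\|^2<\infty$.

**Proof.** Fix $(u,v)$ and let $\varphi=\mu J^2f$, a $C^1$ function with compact support. Moving a difference quotient from $\varphi$ to $\mu'$ and using (A8c) gives $\int\mu'\cdot\varphi'\,dx\le p\int|\varphi|\,\omega\,dx$. Expanding $\varphi'$ and using (A.3), we obtain
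$$
E[J^2|\mu'|^2]\le pE[|\mu|\omega]+CE[J|\mu'||\mu g|]
\le pE[|\mu|\omega]+\tfrac12E[J^2|\mu'|^2]+CE|\mu g|^2 .
$$
The left side is finite, so the middle term on the right can be absorbed. Now let $b\to0$, apply Fatou's lemma, and integrate over $(u,v)$. $\square$

#### A.2.2. Proof of Theorem 3

Let $d=(e'-ge)/f$, the centered linear part of $\hat g-g$. We prove three statements, with remainders measured in $\|\cdot\|$.

1. Removal of the responses: $P_n[(H-m)(\hat\psi\hat I-\psi)]=o_p(n^{-1/2})$.
2. Linearization: $P_n[m(\hat\psi\hat I-\psi)]=P_n[\mu Jd]+o_p(n^{-1/2})$.
3. Projection: $P_n[\mu Jd]=-(P_n\rho-E\rho)+o_p(n^{-1/2})$.

Together they give $\hat\xi=-P_n[H\psi]+P_n\rho-E\rho+o_p(n^{-1/2})$. Since $\xi=-E[H\psi]$, this is the theorem.

**A.2.2.1. Removal of the responses.** We have $\hat f(\hat g-g)=(\hat f'-f')-g(\hat f-f)$. On $G$, (A.1) and (A.2) therefore give $\hat I|\hat g-g|\le C(\eta+h)\kappa$ at the sample points. Hence
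$$
\|\hat\psi\hat I-\psi\|\le\Delta_n:=C(\eta+h)\kappa\|W\|+\|\psi\|1\{f\le2b\}.
$$
The event $G$ depends only on the predictors. Given the predictors, the summands in statement 1 are independent and centered. Thus
$$
nE\big[1_G\|P_n[(H-m)(\hat\psi\hat I-\psi)]\|^2\big]\le E[\|H\|^2\Delta_n^2]\to0
$$
by (B1) and dominated convergence.

**A.2.2.2. Linearization.** We start from the identity
$$
m(\hat\psi\hat I-\psi)-\mu Jd=\mu(\hat g-g-d)\hat I-m\psi(1-\hat I)+\mu d(\hat I-J).\tag{A.4}
$$
On $G$ we bound the norm of each term on the right, at every sample point, by a nonrandom function with expectation $o(n^{-1/2})$. Statement 2 then follows from Markov's inequality. We use throughout that $|d|\le Ca(1+|g|)/(hb)$ where $f>b/2$.

For the first term, direct calculation gives
$$
\hat f(\hat g-g-d)=(\bar f'-f')-g(\bar f-f)-d(\hat f-f).
$$
Using (A.1), (A.2), $|\hat f-f|\le a+Ch^s\beta$ and $a\le b$, we bound the first term by
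$$
C\|\mu\|(1+|g|)\Big[\frac{a^2}{hb^2}+h^{s-1}\frac{\beta}{f}\,1\{f>(1-\eta)b\}\Big].
$$
By the Cauchy–Schwarz inequality and (A9c) at the threshold $(1-\eta)b$, its expectation is $O(a^2/(hb^2)+h^{s-1})$. This is $o(n^{-1/2})$ by (b) and (c).

The second term is bounded by $\|m\|\|\psi\|1\{f\le(1+\eta)b\}$. Its expectation is at most $CT((1+\eta)b)^{1/2}=o(n^{-1/2})$.

The third term vanishes outside $S=\{b/2<f\le(1+\eta)b\}$. Since $a/(hb)\le\eta b$, it is bounded by
$$
C\|m\|\,(\eta b\|W\|+\|Wg\|)\,1_S .
$$
By the Cauchy–Schwarz inequality, its expectation is at most $CT((1+2\eta)b)^{1/2}=o(n^{-1/2})$, provided that
$$
\eta^2b^2E[\|W\|^21_S]\le CE\big[(\|W'\|^2+\|Wg\|^2)1\{f\le(1+2\eta)b\}\big].\tag{A.5}
$$

To prove (A.5) we use Poincaré's inequality [14, (7.44)]: for a bounded open set $U\subset\mathbb R^p$ and $\varphi\in C_c^1(U)$,
$$
\int\varphi^2\,dx\le C_p\operatorname{vol}(U)^{2/p}\int|\varphi'|^2\,dx .
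$$
Take $U=\{b/4<f<(1+2\eta)b\}$, whose volume is at most $4/b$. Choose a smooth $\zeta$ with values in $[0,1]$ and compact support in $(1/4,1+2\eta)$, equal to $1$ on $[1/2,1+\eta]$, with $|\zeta'|\le C/\eta$. For $\varphi=W(\cdot,u)\zeta(f/b)$ the inequality gives
$$
\int_SW^2\,dx\le C(\eta b)^{-2}\int_U(|W'|^2+|Wg|^2)\,dx .
$$
Since $b/4<f<2b$ on $U\supset S$, multiplying by $b$ and integrating over $u$ proves (A.5).

**A.2.2.3. Projection.** Write $K_h'$ for the gradient of $K_h$, and define
$$
k(x,t)=\frac{\mu(x)J(x)}{f(x)}\{K_h'(x-t)-g(x)K_h(x-t)\},\qquad \ell(t)=Ek(X,t).
$$
With $k^\circ(x,t)=k(x,t)-Ek(x,X)-\ell(t)+E\ell$, we have exactly
$$
P_n[\mu Jd]=P_n\ell-E\ell+n^{-2}\sum_{i,j}k^\circ(X_i,X_j).\tag{A.6}
$$

Since $\|k(x,t)\|\le Cb^{-1}h^{-p-1}\kappa(x)\|\mu(x)\|$, condition (b) gives $E\|k^\circ(X_i,X_j)\|^2=o(n)$, whether or not $i=j$. The diagonal part of the last term in (A.6) therefore has expected norm $o(n^{-1/2})$. The kernel $k^\circ$ is centered in each argument, so off-diagonal summands with different index sets $\{i,j\}$ are orthogonal. The off-diagonal part thus has expected squared norm at most $2n^{-2}E\|k^\circ(X_1,X_2)\|^2=o(n^{-1})$.

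It remains to identify $\ell$. As $\mu J$ is $C^1$ with compact support, integration by parts gives
$$
\ell(t)=-\int K_h(x-t)\,(J\rho+\mu J')(x)\,dx .
$$
Fix $(t,u,v)$ with $f(t)>0$. For large $n$ we have $J=1$ near $t$, and $\rho$ is continuous, so $\ell(t)\to-\rho(t)$. By (A.3) and (A8c),
$$
|\ell(t)|\le C(|\mu'|+|\mu g|+\omega)(t).
$$
This bound is square integrable for $f(t)\,dt\,du\,dv$, by Lemma 2, (B1) and (A8c). Dominated convergence gives $E\|\ell+\rho\|^2\to0$. Hence $P_n(\ell+\rho)-E(\ell+\rho)=o_p(n^{-1/2})$, and statement 3 follows from (A.6). $\square$

### A.3. Proofs of Theorems 1 and 2

Let $\delta=\hat\xi-\xi$. Since $E\|P_nr-Er\|^2\le E\|r\|^2/n$, Theorem 3 gives $\|\delta\|=O_p(n^{-1/2})$. We have $r=(m-H)\psi+m'W$, so $\mathcal R=\iint\xi r^\tau\,du\,dv$. By (1), Theorem 3 and the Cauchy–Schwarz inequality,
$$
\begin{aligned}
\hat{\mathcal M}_{\rm ITCk}-\mathcal M_{\rm ITC}
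&=\iint(\xi\delta^\tau+\delta\xi^\tau+\delta\delta^\tau)\,du\,dv\\
&=P_n[\mathcal R+\mathcal R^\tau]-E[\mathcal R+\mathcal R^\tau]+o_p(n^{-1/2}).
\end{aligned}
$$
The entries of $\mathcal R$ are bounded by $\|\xi\|\|r\|$ and so have finite variance. The multivariate central limit theorem proves Theorem 1. Taking $H(y,v)=y$ and a unit point mass for $dv$ proves Theorem 2. $\square$

## References

[1] K.-C. Li, Sliced inverse regression for dimension reduction, Journal of the American Statistical Association 86 (1991) 316–342.

[2] R.D. Cook, Graphics for regressions with a binary response, Journal of the American Statistical Association 91 (1996) 983–992.

[3] R.D. Cook, B. Li, Dimension reduction for conditional mean in regression, The Annals of Statistics 30 (2002) 455–474.

[4] W. Härdle, T.M. Stoker, Investigating smooth multiple regression by the method of average derivatives, Journal of the American Statistical Association 84 (1989) 986–995.

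[5] Y. Zhu, P. Zeng, Fourier methods for estimating the central subspace and the central mean subspace in regression, Journal of the American Statistical Association 101 (2006) 1638–1651.

[6] P. Zeng, Y. Zhu, An integral transform method for estimating the central mean and central subspaces, Journal of Multivariate Analysis 101 (2010) 271–290.

[7] J.L. Powell, J.H. Stock, T.M. Stoker, Semiparametric estimation of index coefficients, Econometrica 57 (1989) 1403–1430.

[8] M.D. Cattaneo, R.K. Crump, M. Jansson, Generalized jackknife estimators of weighted average derivatives, Journal of the American Statistical Association 108 (2013) 1243–1256.

[9] S.Y. Samadi, T.P. De Alwis, Fourier methods for sufficient dimension reduction in time series, arXiv:2312.02110, 2023.

[10] A. Gretton, K.M. Borgwardt, M.J. Rasch, B. Schölkopf, A. Smola, A kernel two-sample test, Journal of Machine Learning Research 13 (2012) 723–773.

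[11] P.M. Robinson, Root-$N$-consistent semiparametric regression, Econometrica 56 (1988) 931–954.

[12] R.W. Klein, R.H. Spady, An efficient semiparametric estimator for binary response models, Econometrica 61 (1993) 387–421.

[13] W. Hoeffding, A class of statistics with asymptotically normal distribution, The Annals of Mathematical Statistics 19 (1948) 293–325.

[14] D. Gilbarg, N.S. Trudinger, Elliptic Partial Differential Equations of Second Order, second ed., Springer, 1983.
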